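\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EG}{\mathrm{EG}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{The exact last-iterate rate of the log-barrier\\ in games with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

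\begin{abstract}
We study how far the guarantee of log-barrier regularized mirror descent can be improved in zero-sum games with bandit feedback. \citet{fiegel26} proved that, with high probability, its exploitability gap is $\tilde O(t^{-1/4})$ at all iterations, leaving the dependence on the number $K$ of actions unspecified. We show that, over all learning rates and all non-increasing regularization strengths, the best such guarantee is asymptotically $K^{5/8}(\log\log t/t)^{1/4}$, up to universal constants. The lower bound rests on a game in which the $\sqrt K$ slowdown of interior-point methods is necessary. For extensive-form games of depth $H$, the exact factor is $H^{1/2}K^{5/8}$. In matrix games, adding an entropy term to the barrier reduces the factor to $K^{3/8}\sqrt{\log K}$, so the log-barrier is polynomially suboptimal.
\end{abstract}

\section{Introduction}

In a zero-sum matrix game, two players can learn minimax policies by playing repeatedly against each other. Under bandit feedback, each of them sees only its own action and the resulting loss. With $K$ actions in total, regret minimization brings the exploitability gap of the \emph{average} policies down to $O(\sqrt{K/t})$. Last-iterate convergence asks for more: the policies actually played must be good at every iteration.

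For this problem, \citet{cai23} obtained a high-probability rate of $\tilde O(t^{-1/8})$, which \citet{cai25} improved to $\tilde O(K^{1/5}t^{-1/5})$. \citet{fiegel25} state a lower bound of order $t^{-1/4}$ in $L^2$ for uncoupled players, using $2\times2$ games. They also show that entropy regularization reaches $O(K^{1/4}\sqrt{\log K}\,T^{-1/4})$ in $L^2$ at a horizon $T$ known in advance. \citet{fiegel26} then removed the horizon by using a log-barrier of decreasing strength. Their bound holds at all iterations with probability $1-\delta$ and has order $K\tau\log(t/\delta)\,t^{-1/4}$, where $\tau$ is a large parameter whose dependence on $K$ is not computed. Rates of $\tilde O(t^{-1/4})$ are also known for bilinear problems over convex sets \citep{maiti26}, and for Markov games, where \citet{zhang26} uses a variant of the log-barrier method. Faster rates are possible when the opponent's actions are observed \citep{hait26}.

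These results do not say what the log-barrier costs in a large game. In particular, they leave open whether a better tuning or analysis would recover the factor $K^{1/4}$ available at a known horizon, or remove the logarithm. We show that neither is possible, and we determine what can be achieved.

\medskip\noindent\textbf{Main contributions:}
\begin{itemize}
\item We prove a lower bound of order $K^{5/8}(\log\log t/t)^{1/4}$ for the algorithm of \citet{fiegel26}, for every sequence of learning rates and every non-increasing sequence of regularization strengths (Theorem~\ref{thm:lower}). This is our main result. It concerns this algorithm rather than all uncoupled learners, and it does not rely on earlier lower bounds.
\item We give a schedule that matches it up to a universal constant. The analysis covers every self-concordant barrier, and we exhibit one that achieves $K^{3/8}\sqrt{\log K}$ in place of $K^{5/8}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}).
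\item We extend both bounds to extensive-form games of depth $H$, where the exact factor is $H^{1/2}K^{5/8}$ (Theorem~\ref{thm:efg}).
\end{itemize}

Several ingredients come from earlier work. Short-step interior-point methods use about $\sqrt K$ steps to halve their parameter \citep{nn94}, and \citet{deza08} bend the central path with redundant constraints. Our duplicated actions play a similar role. \citet{cai24} showed, for unregularized optimistic methods with exact gradients, that a long memory makes the iterates overshoot. The sum of an entropy and a log-barrier was used in bandits by \citet{bubeck18}.

Our upper bound combines the dual residual and the exponential supermartingale of \citet{fiegel26} with a noiseless reference sequence, a device also used by \citet{zhang26}. The main theorem of the latter has a factor $K$ and refers to an appendix for a sharper bound. Its parameters scale with $K$ as ours do, so we do not claim the exponent $5/8$ of the \emph{upper} bound as new.

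\section{Problem formulation}

\paragraph{Zero-sum matrix game:}
The min-player picks a row $i\in[n]$, the max-player picks a column $j\in[n]$, and the former pays a loss in $[0,1]$ with mean $\ell(i,j)$. We write $K=2n$, extend $\ell$ bilinearly to mixed policies, and let $W\subset\mathbb R^K$ be the set of mixed profiles $w=(\mu,\nu)$. The exploitability gap is
\[\EG(\mu,\nu)=\max_{\nu'}\ell(\mu,\nu')-\min_{\mu'}\ell(\mu',\nu).\]
The affine operator $F(\mu,\nu)=(\ell(\cdot,\nu),\,1-\ell(\mu,\cdot))$ satisfies
\begin{equation}\label{eq:skew}
\scal{F(w)-F(w')}{w-w'}=0,\qquad \EG(w)=\max_{w'\in W}\scal{F(w)}{w-w'}.
\end{equation}

\paragraph{Sequential learning with bandit feedback:}
At iteration $t\ge0$, the players independently draw $i^t\sim\mu^t$ and $j^t\sim\nu^t$ and observe the loss $\ell^t$. The importance-sampling estimate $\hat F^t$ equals $\ell^t/\mu^t_{i^t}$ at row $i^t$, equals $(1-\ell^t)/\nu^t_{j^t}$ at column $j^t$, and is zero elsewhere. We write $\E_t$ and $\P_t$ for conditioning on everything before these draws, so that $\E_t[\hat F^t]=F(w^t)$.

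\paragraph{Regularized mirror descent:}
Given a regularizer $\Psi$ with Bregman divergence $D$, the iterates are $w^0=\arg\min_W\Psi$ and
\begin{equation}\label{eq:alg}
w^{t+1}=\arg\min_{w\in W}\;D(w,w^t)+\eta_t\scal{\hat F^t+\tau_t\nabla\Psi(w^t)}{w}.
\end{equation}
When $\Psi$ is a sum of one term per player, each player computes its own part alone. Algorithm~1 of \citet{fiegel26} is \eqref{eq:alg} with the log-barrier $\Psi(w)=-\sum_i\log w_i$ and one particular choice of $(\eta_t,\tau_t)$. We optimize over this choice.

\begin{definition}
A \textbf{schedule} is a deterministic sequence $(\eta_t,\tau_t)_{t\ge0}$ such that $\eta_t>0$, the sequence $\tau_t\ge0$ is non-increasing, and $\gamma_t:=\eta_t\tau_t<1$. A sequence $(\eps_t)$ is an \textbf{envelope} for a schedule on a class of games if, in every game of the class,
\[\P\big(\forall t,\ \EG(w^t)\le\eps_t\big)\ge\tfrac12 .\]
\end{definition}

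The schedule may depend on the size of the game and on a confidence level. Any guarantee of the form given by \citet{fiegel26}, with $\delta\le1/2$, is an envelope.

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. In the lower bound, the symbols $O(\cdot)$ and $o(\cdot)$ and the word ``large'' refer to $t\to\infty$. They may depend on $n$, the schedule and the envelope, but never on the game.

\section{Characterization of the iterates as weighted sums}

For the log-barrier, let $q_i^t=1/w_i^t$. The optimality condition of \eqref{eq:alg} reads
\begin{equation}\label{eq:step}
q_i^{t+1}=(1-\gamma_t)q_i^t+\eta_t\hat F_i^t+\lambda_t,
\end{equation}
with one multiplier $\lambda_t$ per player. To solve this recursion, define
\[P_t=\prod_{s<t}\frac1{1-\gamma_s},\qquad a_s=\eta_sP_{s+1},\qquad A_t=\sum_{s<t}a_s,\qquad \beta_t=\frac{A_t}{P_t},\qquad V_t=\frac1{P_t^2}\sum_{s<t}a_s^2 .\]
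For two actions $i,k$ of the same player, we obtain
\begin{equation}\label{eq:dual}
q_i^t-q_k^t=\frac1{P_t}\sum_{s<t}a_s\big(\hat F_i^s-\hat F_k^s\big).
\end{equation}
Each player thus responds to a weighted average of its past estimates, with inverse temperature $\beta_t$ and noise level $V_t$. Half of this memory is renewed each time $A_t$ doubles.

Since $\beta_{t+1}=(1-\gamma_t)\beta_t+\eta_t$, we have $\tau_{t+1}\beta_{t+1}\le(1-\gamma_t)\tau_t\beta_t+\gamma_t$. Induction and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:basic}
\tau_t\beta_t\le1,\qquad 0\le\beta_{t+1}-\beta_t\le\eta_t,\qquad \beta_t^2\le tV_t .
\end{equation}

\section{Intuition of the approach}

This section is informal. Suppose that the gap must stay below a small $\eps$ while the parameters are close to $\eta$ and $\tau$. Three games impose three constraints.

\paragraph{Bias:} Every inferior action keeps a probability of order $\tau$. Hence $\tau\lesssim\eps/K$.

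\paragraph{Noise:} The memory lasts $1/(\eta\tau)$ iterations. In matching pennies, the policies therefore fluctuate by $\sqrt{\eta/\tau}$, which forces $\eta\lesssim\eps^2\tau$. One renewal of the memory then takes at least $K^2/\eps^4$ iterations. These two constraints alone would give the rate $K^{1/2}t^{-1/4}$.

\paragraph{Overshoot:} Let $n=2m$. Write $x=\sum_{i\le m}\mu_i$ for the mass of the first half of the rows, and $y=\nu_1$. For $0<\Delta\le1/8$, consider the game with deterministic losses
\begin{equation}\label{eq:game}
\ell(\mu,\nu)=\frac12-\Delta x+\frac y2\Big(x-\frac34\Big).
\end{equation}
As $\tau$ decreases, the small advantage $\Delta$ draws $x$ upward, and the first column has to stop it at $3/4$. This column has probability about $\tau/s$, where $s$ is the \emph{remembered} average of $3/4-x$. Because the barrier on $x$ is counted $m$ times, the column displaces $x$ by only about $1/(ms)$. This is negligible compared with $s$ until $s\approx m^{-1/2}$.

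If $x$ travels much more than $m^{-1/2}$ during one renewal of the memory, it crosses $3/4$ before the column reacts. The gap is then of order at least $K^{-1/2}$, however small $\tau$ is. So halving $\tau$ must take about $\sqrt K$ renewals, and $t\gtrsim K^{5/2}/\eps^4$. Controlling the noise at all iterations costs a further factor $\log\log t$.

\section{Main results}

\begin{theorem}\label{thm:lower}
Let $n\ge2^{15}$ be even, and let both players run \eqref{eq:alg} with the log-barrier and any schedule. Then every envelope on the $n\times n$ games satisfies
\[\limsup_{t\to\infty}\ \eps_t\Big(\frac t{\log\log t}\Big)^{1/4}\ \ge\ c\,K^{5/8}.\]
This already holds for games with deterministic losses.
\end{theorem}

We state the matching upper bound for a general barrier. Gradients and Hessians are taken within the affine hull of $W$. We write $\norm v_w^2=\scal{\nabla^2\Psi(w)v}v$ for directions $v$ of this hull, and $\norm\cdot_{\star,w}$ for the dual norm.

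\begin{assumption}\label{ass:barrier}
The function $\Psi$ is a $\vartheta$-self-concordant barrier for $W$. The constants $0<\rho\le\sigma$ satisfy $\norm{\hat F^t}_{\star,w^t}\le\sigma$ almost surely, and $\norm{F(w')}_{\star,w}\le\rho$ for all $w'\in W$ and all $w$ in the relative interior of $W$.
\end{assumption}

Fix $\delta\in(0,1)$ and a small enough universal constant $c_\star>0$. Start from $\tau_0=16\sigma$, write $\Gamma_t=\sum_{s<t}\gamma_s$, and set
\begin{equation}\label{eq:schedule}
\begin{gathered}
r_t=\min\Big\{\frac1{20},\frac{\vartheta\tau_t}\rho\Big\},\qquad \iota_t=\log\frac{8+\Gamma_t}\delta,\\
\eta_t=\frac{c_\star\tau_tr_t^2}{\sigma^2\iota_t},\qquad \tau_{t+1}=\Big(1-\frac{\gamma_t}{64\sqrt\vartheta}\Big)\tau_t .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $L_t=\log(e\vartheta\log(t+2)/\delta)$. Under Assumption~\ref{ass:barrier} and with the schedule \eqref{eq:schedule}, with probability at least $1-\delta$, for all $t\ge1$,
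\[\EG(w^t)\le C\sqrt{\rho\sigma}\,\vartheta^{5/8}\Big(\frac{L_t}t\Big)^{1/4}+C\sigma\vartheta^{5/4}\Big(\frac{L_t}t\Big)^{1/2}.\]
\end{theorem}

\begin{corollary}\label{cor:upper}
In matrix games, each of the following holds with probability at least $1-\delta$ for all $t\ge1$.
\begin{itemize}
\item With the log-barrier, $\EG(w^t)\le CK^{5/8}(L_t/t)^{1/4}$.
\item With $\Psi(w)=\sum_i\big(-\log w_i+\frac K{\log^2K}\,w_i\log w_i\big)$,
\[\EG(w^t)\le CK^{3/8}\sqrt{\log K}\,(L_t/t)^{1/4}+CK^{5/4}(L_t/t)^{1/2}.\]
\end{itemize}
\end{corollary}

Since $L_t\sim\log\log t$, the first item matches Theorem~\ref{thm:lower}. The second shows that a change of barrier beats every tuning of the log-barrier by a factor of order $K^{1/4}/\sqrt{\log K}$, under the same kind of guarantee.

\section{Analysis of the lower bound}

We now state the three constraints precisely. Their proofs are in the appendix. If the upper limit in Theorem~\ref{thm:lower} is less than some $\kappa<\infty$, we may enlarge the envelope so that
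\begin{equation}\label{eq:env}
\eps_t=\kappa\,(\log\log t/t)^{1/4}\qquad\text{for all large }t.
\end{equation}
The goal is to show that $\kappa^4\ge c\,n^{5/2}$.

\begin{lemma}[Bias]\label{lem:bias}
Let $n\ge4$, and let \eqref{eq:env} be an envelope on the $n\times n$ games. Then $\beta_t\ge n/(8\eps_t)$ for large $t$. In particular, $\tau_t=O(\eps_t)$.
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
Let $n\ge2$, let \eqref{eq:env} be an envelope on the $n\times n$ games, and assume that $\tau_t=O(\eps_t)$.
\begin{enumerate}
\item[(i)] We have $V_t=O(\eps_t^2)$ and $\sum_t\eta_t^2\beta_t<\infty$.
\item[(ii)] Let $[s_j,t_j)$, $j\ge j_0$, be successive disjoint non-empty intervals with $A_{t_j}\ge2A_{s_j}$. Then, for infinitely many $j$,
\[\beta_{t_j}^2\le C\,\frac{\eps_{t_j}^2\,(t_j-s_j)}{\log j}.\]
\end{enumerate}
\end{lemma}

The third constraint makes no reference to an envelope. It involves the quantity
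\[I_t=\frac1{P_t}\sum_{s<t}\frac{a_s}{\beta_{s+1}},\]
which measures the total influence of a column played with probability about $1/\beta_s$.

\begin{proposition}[Overshoot]\label{prop:over}
Let $n\ge2^{15}$ be even and $h=16/\sqrt n$. Assume that $\beta_t\to\infty$, $P_t\to\infty$ and $\sum_t\eta_t^2\beta_t<\infty$. Let $T_1<T_2$ be large and satisfy
\[\beta_{T_2}\ge(1+8h)\beta_{T_1},\qquad A_{T_2}\le2A_{T_1},\qquad I_{T_2}\le6 .\]
Then, in one of the games \eqref{eq:game}, $\EG(w^{T_2})\ge1/(5\sqrt n)$ with probability at least $3/4$.
\end{proposition}

\begin{remark}
Annealing too fast destroys uniform convergence altogether. Take $\eta_t=\eta(t+T_0)^{-3/4}$ and $\tau_t=\tau(t+T_0)^{-1/4}$, with $1\le\eta\tau\le c\sqrt n$ and $T_0>\eta\tau$. Then $P_t$, $\beta_t$ and $A_t$ are asymptotic to multiples of $t^{\eta\tau}$, $t^{1/4}$ and $t^{\eta\tau+1/4}$, and $I_t\to1+1/(4\eta\tau)$. The proposition applies with $T_1=\lfloor T_2/(1+9h)^4\rfloor$. So at \emph{every} large iteration, some game has a gap of at least $1/(5\sqrt n)$ with probability at least $3/4$.
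\end{remark}

\section{Extension to extensive-form games}

Consider a zero-sum game of depth $H$ with perfect recall and a loss in $[0,1]$ at each depth. The available actions may depend on the information set. Each player knows its own tree of information sets, but not the losses or the transitions. Let $K$ be the total number of pairs of an information set and an action, and let $W\subset\mathbb R^K$ be the set of sequence-form profiles.

At each pair $i$ visited during an episode, $\hat F_i^t$ is the loss at that depth divided by $w_i^t$, with one minus the loss for the max-player. It is zero at the other pairs. Its mean $F(w^t)$ is affine in $w^t$, and
\[\scal{F(\mu,\nu)}{(\mu',\nu')}=\ell(\mu',\nu)+H-\ell(\mu,\nu'),\]
where $\ell$ is the expected total loss. Hence \eqref{eq:skew} still holds. Algorithm~2 of \citet{fiegel26} is the update \eqref{eq:alg} with the log-barrier on $W$. They start it at the uniform policies, whereas we keep the minimizer of $\Psi$ as the starting point.

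\begin{theorem}\label{thm:efg}
Let both players run \eqref{eq:alg} with the sequence-form log-barrier.
\begin{enumerate}
\item[(i)] Use the schedule \eqref{eq:schedule} with $\vartheta=K$ and $\rho=\sigma=\sqrt{2H}$. With probability at least $1-\delta$, for all $t\ge K^{5/2}L_t$,
\[\EG(w^t)\le CH^{1/2}K^{5/8}(L_t/t)^{1/4}.\]
\item[(ii)] For every $H\ge2$ and every even $n\ge\max\{H,2^{15}\}$, there is a tree of depth $H$ with $K=2n+6H-6$ such that, for any schedule, every envelope on the games with this tree satisfies
\[\limsup_{t\to\infty}\ \eps_t\Big(\frac t{\log\log t}\Big)^{1/4}\ge c\,H^{1/2}K^{5/8}.\]
\end{enumerate}
\end{theorem}

On the tree of (ii) the two starting points coincide, so the lower bound applies to both.

\section{Conclusion}

The best asymptotic guarantee of the log-barrier method is now known up to a universal constant, in $K$, $H$ and $t$. Of the exponent $5/8$, the balance between bias and noise accounts for $1/2$, and the limit on the annealing speed accounts for $1/8$. Several questions remain open:
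\begin{itemize}
\item What is the best exponent of $K$ over all barriers? Corollary~\ref{cor:upper} shows that it is at most $3/8$, and we have no matching lower bound.
\item Can the log-barrier do better with parameters that depend on the observations, differ between the players, or let $\tau_t$ increase? Our lower bound does not cover these cases.
\item Theorem~\ref{thm:lower} is asymptotic in $t$. What is the exact rate at accuracies coarser than $K^{-1/2}$, where some overshoot can be tolerated?
\end{itemize}

\appendix

\section{Proof - Bias and noise}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let row $1$ have loss $0$ and every other row have loss $1$, whatever the column. By \eqref{eq:dual}, for each row $i>1$, the variable $q_i^t-q_1^t$ is non-negative with mean $\beta_t$. In particular, $q_1^t\le n$. By Markov's inequality, with probability at least $3/4$, we have $\sum_{i>1}q_i^t\le(n-1)(n+4\beta_t)$, and then
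\[\EG(w^t)=\sum_{i>1}\frac1{q_i^t}\ge\frac{n-1}{n+4\beta_t}.\]
This event meets the event on which the envelope holds. Hence $4\beta_t\ge(n-1)/\eps_t-n\ge n/(2\eps_t)$ for large $t$. The bound on $\tau_t$ follows from \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use matching pennies padded with inferior actions. For $i,j\le2$, let $\ell(i,j)=3/4$ if $i=j$ and $\ell(i,j)=1/4$ otherwise. Let $\ell(i,j)=1$ if $j\le2<i$, let $\ell(i,j)=0$ if $i\le2<j$, and let $\ell(i,j)=1/2$ if $i,j>2$. Write $\bar\mu=\sum_{i>2}\mu_i$ and $\bar\nu=\sum_{j>2}\nu_j$. Deviations to the first two actions give
\begin{equation}\label{eq:mp}
\EG(\mu,\nu)\ge\tfrac12(\bar\mu+\bar\nu)+\tfrac14\big(|\mu_1-\mu_2|+|\nu_1-\nu_2|\big).
\end{equation}
Call iteration $t$ \emph{good} if $\EG(w^t)\le\eps_t$. Let $\cS$ be the event that all iterations are good, so that $\P(\cS)\ge1/2$.

Set $\theta=1/\mu_2-1/\mu_1$ and $\zeta=1/\nu_2-1/\nu_1$. Let $X^t$ and $Y^t$ be the differences $\hat F_2^t-\hat F_1^t$ of the min-player and the max-player. By \eqref{eq:step},
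\[\theta^{t+1}=(1-\gamma_t)\theta^t+\eta_tX^t,\qquad \zeta^{t+1}=(1-\gamma_t)\zeta^t+\eta_tY^t,\]
where $\E_t[X^t]=-\frac12\nu_1^t\nu_2^t\zeta^t$ and $\E_t[Y^t]=\frac12\mu_1^t\mu_2^t\theta^t$. At a large good iteration, \eqref{eq:mp} gives $|\theta^t|+|\zeta^t|\le17\eps_t$.

The probability that $t$ is good and an inferior action is drawn at $t$ is at most $2\eps_t$. So for large $t$, some outcome in $\cS$ has $i^t,j^t\le2$, and hence $|X^t|\ge1/4$. The recursion for $\theta$ then gives $\eta_t=O(\eps_t)$. By assumption, we also have $\gamma_t=O(\eta_t\eps_t)$.

\medskip\noindent\textbf{Reduction to a scalar martingale:}
Let $t$ be large and good, and define the vectors of $\mathbb R^2$
\[v^t=\big((1-\bar\mu^t)\theta^t,\ (1-\bar\nu^t)\zeta^t\big),\qquad g^t=\big((1-\bar\mu^t)X^t,\ (1-\bar\nu^t)Y^t\big).\]
We write $|\cdot|$ for the Euclidean norm and make three observations.

First, $4\mu_1^t\mu_2^t=(1-\bar\mu^t)^2+O(\eps_t^2)$, and likewise for $\nu^t$. Therefore
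\[\E_t[g^t]=\tfrac18(1-\bar\mu^t)(1-\bar\nu^t)\,(-v_2^t,v_1^t)+O(\eps_t^2|v^t|),\]
and the main term is orthogonal to $v^t$.

Second, at the equilibrium, $g^t$ is uniform on the four points $\pm(3/2,1/2)$ and $\pm(1/2,-3/2)$. These have norm less than $2$, and their covariance is $5/4$ times the identity. At a good iteration, the mean and covariance of $g^t$ are within $o(1)$ of those values. When an inferior action is drawn, $g^t=0$.

Third, the masses $\bar\mu$ and $\bar\nu$ can only grow slowly. Summing over the rows and using the convexity of $q\mapsto1/q$,
\[0=\sum_i(\mu_i^{t+1}-\mu_i^t)\ge-\sum_i(\mu_i^t)^2(q_i^{t+1}-q_i^t).\]
With \eqref{eq:step}, this gives $\lambda_t\sum_i(\mu_i^t)^2\ge-\eta_t$, so $\lambda_t\ge-n\eta_t$. Hence $q_i^{t+1}\ge q_i^t(1-\gamma_t-n\eta_t\mu_i^t)$. For $i>2$ we have $\mu_i^t=O(\eps_t)$, and so $\bar\mu^{t+1}\le\bar\mu^t+O(\eta_t\eps_t^2)$. The same holds for $\bar\nu$.

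Let $e^t=v^t/|v^t|$, or a fixed unit vector if $v^t=0$. By the third and first observations, there is a deterministic sequence $0\le\pi_t=O(\eta_t\eps_t^2)$ such that
\begin{equation}\label{eq:radial}
|v^{t+1}|\ge(1-\pi_t)\,\big|(1-\gamma_t)v^t+\eta_tg^t\big|\ge(1-\gamma'_t)|v^t|+\eta_t\xi_t,
\end{equation}
where
\[1-\gamma_t'=(1-\gamma_t)(1-\pi_t)^2,\qquad \xi_t=(1-\pi_t)\scal{e^t}{g^t-\E_t[g^t]}.\]
When $t$ is not good, let $\xi_t$ be an independent random sign, which we add to the filtration. By the second observation, there is $t_\star$ such that, for all $t\ge t_\star$,
\[\E_t[\xi_t]=0,\qquad|\xi_t|\le2,\qquad\E_t[\xi_t^2]\ge1 .\]
Put $\gamma'_t=\gamma_t$ for $t<t_\star$, and define $P'_t$, $a'_t$ and $V'_t$ from $(\eta_t,\gamma'_t)$ as before. Multiplying \eqref{eq:radial} by $P'_{t+1}$ and summing, we obtain on $\cS$
\begin{equation}\label{eq:mart}
\sum_{s\le k<t}a'_k\xi_k\le17\,\eps_tP'_t\qquad\text{for all }t_\star\le s<t .
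\end{equation}

Let $Z$ be this sum divided by $(\sum_{s\le k<t}a_k'^2)^{1/2}$. Then $\E_s[Z]=0$ and $\E_s[Z^2]\ge1$, while Azuma's inequality gives $\E_s[Z^4]\le C$. By H\"older's inequality, $\E_s[Z_+]=\frac12\E_s|Z|\ge c$. The Paley--Zygmund inequality applied to $Z_+$ then gives a universal $c_0\in(0,1)$ such that
\begin{equation}\label{eq:anti}
\P_s\Big(\sum_{s\le k<t}a'_k\xi_k\ge c_0\Big(\sum_{s\le k<t}a_k'^2\Big)^{1/2}\Big)\ge c_0 .
\end{equation}

\medskip\noindent\textbf{Proof of (i):}
The events $\cS_s$ that all iterations up to $s$ are good decrease to $\cS$. Fix $s\ge t_\star$ with $\P(\cS\mid\cS_s)>1-c_0$. For every $t>s$, the event in \eqref{eq:anti} then meets $\cS$, so $\sum_{s\le k<t}a_k'^2\le C\eps_t^2P_t'^2$. The terms before $s$ add up to a fixed multiple of $a_s'^2$. Thus $V'_t=O(\eps_t^2)$.

Let $\Sigma=\sum_{T\le t<2T}\eta_t$. From $\eta_t^2=V'_{t+1}-(1-\gamma'_t)^2V'_t$ and $\gamma'_t=O(\eta_t\eps_t)$, we get
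\[\frac{\Sigma^2}T\le\sum_{T\le t<2T}\eta_t^2\le V'_{2T}+2\sum_{T\le t<2T}\gamma'_tV'_t=O(\eps_T^2+\eps_T^3\Sigma).\]
It follows that $\Sigma\le T^{1/4+o(1)}$ and $\sum_{T\le t<2T}\eta_t^2\le T^{-1/2+o(1)}$.

Summing the first bound over dyadic $T$ gives $\sum_t\pi_t<\infty$. So $P'_t/P_t$ increases to a finite limit, and $V_t=O(\eps_t^2)$. By \eqref{eq:basic}, $\beta_t\le t^{1/4+o(1)}$. The second bound then gives $\sum_t\eta_t^2\beta_t<\infty$.

\medskip\noindent\textbf{Proof of (ii):}
For large $j$, let $k_j=\lfloor\log j/\log(1/c_0)\rfloor$. Cut $[s_j,t_j)$ into at most $k_j$ consecutive blocks of length at most $l_j=\lceil(t_j-s_j)/k_j\rceil$. Conditionally on the past at $s_j$, the event in \eqref{eq:anti} occurs on all these blocks with probability at least $c_0^{k_j}\ge1/j$. By the conditional Borel--Cantelli lemma, this almost surely happens for infinitely many $j$. Fix such an outcome in $\cS$. For these $j$, the Cauchy--Schwarz inequality on each block and \eqref{eq:mart} give
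\[\frac{c_0}{\sqrt{l_j}}\sum_{s_j\le k<t_j}\frac{a'_k}{P'_{t_j}}\le17\eps_{t_j}.\]
Since $P'_t/P_t$ converges, the sum equals $(1-o(1))(A_{t_j}-A_{s_j})/P_{t_j}\ge\beta_{t_j}/3$. Hence $\beta_{t_j}^2\le C\eps_{t_j}^2l_j$. For large $j$ this forces $l_j\ge2$, and then $l_j\le2(t_j-s_j)/k_j$.
\end{proof}

\section{Proof - Overshoot}

We first show that the sampling noise eventually has only a bounded effect on \eqref{eq:dual}. Let
\[N_i^t=\frac1{P_t}\sum_{s<t}a_s\big(\hat F_i^s-F_i(w^s)\big).\]

\begin{lemma}\label{lem:small}
Under the assumptions of Proposition~\ref{prop:over}, there is $t_1$ such that, in every $n\times n$ game with deterministic losses, with probability at least $3/4$, we have $|N_i^t|\le1/2$ for all $i\in[K]$ and all $t\ge t_1$.
\end{lemma}

\begin{proof}
Let $Q_t=\max_{s\le t}\max_i\E[q_i^s]$, which is finite since there are finitely many histories. We have $V_t\le\bar V:=\sum_s\eta_s^2<\infty$. As $\E_s[(\hat F_i^s)^2]\le q_i^s$, we get $\E[(N_i^t)^2]\le\bar VQ_t$.

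Each player has an action $k$ with $q_k^t\le n$, so \eqref{eq:dual} gives $q_i^t\le n+\beta_t+2\max_k|N_k^t|$. Therefore
\[Q_t\le n+\beta_t+2\sqrt{K\bar VQ_t},\]
and $Q_t=O(\beta_t)$ uniformly over the games.

The martingale $Z_i^t=\sum_{s<t}\eta_s(\hat F_i^s-F_i(w^s))$ thus has increments of variance $O(\eta_s^2\beta_s)$, which is summable. By Doob's inequality, we can choose $t'$, independent of the game, such that $\max_i\sup_{t\ge t'}|Z_i^t-Z_i^{t'}|\le1/8$ with probability at least $7/8$. Since $P_t$ is non-decreasing, summation by parts gives, for $t\ge t'$,
\[|N_i^t|\le\frac{P_{t'}}{P_t}|N_i^{t'}|+2\sup_{s\ge t'}|Z_i^s-Z_i^{t'}|.\]
Finally, $P_t\to\infty$ and $\E[(N_i^{t'})^2]$ is bounded uniformly over the games. For $t_1$ large enough, with probability at least $7/8$, the first term is therefore at most $1/4$ for all $i$ and all $t\ge t_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
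Let $m=n/2$, so that $mh^2=128$ and $4/m\le h\le1/9$. Define
\[B=\frac{\beta_{T_1}+3\beta_{T_2}}4,\qquad h'=\frac{\beta_{T_2}-\beta_{T_1}}{4B}\ge\frac{8h}{4(1+8h)}\ge h,\qquad\Delta=\frac{8m}{3B}.\]
For large $T_1$ we have $\Delta\le1/8$, and the game \eqref{eq:game} has losses in $[0,1]$. We work in this game, on the event of Lemma~\ref{lem:small}. The rest of the argument is deterministic.

\medskip\noindent\textbf{Two relations:}
Let
\[\phi(x)=\frac1{1-x}-\frac1x,\qquad R_t=\frac1{2P_t}\sum_{s<t}a_sy^s\ge0.\]
For rows $i\le m<k$, we have $F_k-F_i=\Delta-y/2$. So \eqref{eq:dual} gives $|q_k^t-q_i^t-\beta_t\Delta+R_t|\le1$ for $t\ge t_1$. The numbers $m/x^t$ and $m/(1-x^t)$ are the harmonic means of $q^t$ over the two halves of the rows, and each lies between the extreme values of its half. Hence
\begin{equation}\label{eq:rows}
\Big|\phi(x^t)-\frac83\,\frac{\beta_t}B+\frac{R_t}m\Big|\le\frac1m\qquad(t\ge t_1).
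\end{equation}
For the first two columns, $F_1-F_2=\frac12(\frac34-x)$. Since $1/\nu_2^t\ge1$, \eqref{eq:dual} gives
\begin{equation}\label{eq:col}
\frac1{y^t}\ge\frac1{2P_t}\sum_{s<t}a_s\Big(\frac34-x^s\Big)\qquad(t\ge t_1).
\end{equation}

\medskip\noindent\textbf{The first column stays rare:}
The function $\phi^{-1}$ is increasing, and it is concave on $[0,\infty)$. We have $\phi(3/4)=8/3$ and $\phi'(3/4)=160/9$. Dropping $R_s$ in \eqref{eq:rows} and bounding $\phi^{-1}$ by its tangent at $8/3$, we find
\[\frac34-x^s\ge\frac3{20}\Big(1-\frac{\beta_s}B-\frac1m\Big)\qquad(s\ge t_1).\]
Because $\beta$ is non-decreasing, $1-\beta_s/B$ is at least $3h'$ for $s\le T_1$, and at least $-h'$ for $s\le T_2$. For every $t\le T_2$, the iterations before $T_1$ carry at least half of the weight $A_t$, since $A_{T_2}\le2A_{T_1}$. The iterations before $t_1$ cause an error of at most $A_{t_1}$. Thus, for $t_2\le t\le T_2$,
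\[\sum_{s<t}a_s\Big(\frac34-x^s\Big)\ge\frac3{20}\Big(h'-\frac1m\Big)A_t-A_{t_1}\ge\frac9{80}hA_t-A_{t_1}\ge\frac{hA_t}{10}.\]
Here $t_2\ge t_1$ depends only on $n$ and the schedule, and it exists because $A_t\to\infty$. As $\eta_t\to0$, we may also assume that $\beta_{t+1}\le2\beta_t$ for $t\ge t_2$. By \eqref{eq:col}, $y^t\le40/(h\beta_{t+1})$ for $t_2\le t\le T_2$. Consequently, for large $T_2$,
\[R_{T_2}\le\frac{A_{t_2}}{P_{T_2}}+\frac{20}hI_{T_2}\le1+\frac{120}h .\]

\medskip\noindent\textbf{The rows cross the threshold:}
Since $\beta_{T_2}/B=1+h'$, the lower bound in \eqref{eq:rows} gives
\[\phi(x^{T_2})\ge\frac83(1+h)-\frac2m-\frac{120}{mh}\ge\frac83+h .\]
As $\phi'\le20$ on $[0.75,0.76]$, we get $x^{T_2}\ge3/4+h/20$. The deviations $y=1$ and $x=3/4$ now show that
\[\EG(w^{T_2})\ge\Big(\frac12-\Delta\Big)\Big(x^{T_2}-\frac34\Big)\ge\frac h{80}=\frac1{5\sqrt n}.\qedhere\]
\end{proof}

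\section{Proof - Final lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume \eqref{eq:env}. Lemmas~\ref{lem:bias} and~\ref{lem:noise} give $\beta_t\to\infty$, $\sum_t\eta_t^2\beta_t<\infty$ and $P_t^2\ge a_0^2/V_t\to\infty$. So the schedule satisfies the assumptions of Proposition~\ref{prop:over}.

\medskip\noindent\textbf{Times at which $I_t$ is bounded:}
For $1\le s\le t$, we have $P_s^2V_s\le P_t^2V_t$. With \eqref{eq:basic} and the two lemmas, this gives
\[\frac{A_t/P_t^3}{A_s/P_s^3}=\frac{\beta_tP_s^2}{\beta_sP_t^2}\le\frac{\beta_tV_t}{\beta_sV_s}\le\frac{s\sqrt t\,V_t^{3/2}}{\beta_s^3}=O\Big(\big(s/t\big)^{1/4}(\log\log t)^{3/2}\Big).\]
Let $j$ be large, and let $T$ minimize $A_s/P_s^3$ over the integers $1\le s\le e^{j^2+j}$. The last display shows that $T>e^{j^2}$. Minimality gives $P_s/P_T\le(A_s/A_T)^{1/3}$ for $1\le s\le T$, so
\[I_T=\sum_{s<T}\frac{a_s}{A_{s+1}}\frac{P_{s+1}}{P_T}\le A_T^{-1/3}\sum_{s<T}\frac{A_{s+1}-A_s}{A_{s+1}^{2/3}}\le3 .\]
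Consequently, $I_t\le I_T+\beta_t/\beta_T\le6$ for all $t\ge T$ such that $\beta_t\le3\beta_T$.

\medskip\noindent\textbf{Many renewals of the memory:}
Let $J=\lfloor1/(9h)\rfloor\ge c\sqrt n$. Put $T_0=T$, and let $T_{k+1}$ be the first iteration at which $\beta_t\ge(1+8h)\beta_{T_k}$. Since $\beta_{t+1}/\beta_t\to1$, we have $\beta_{T_{k+1}}\le(1+9h)\beta_{T_k}$, and so $\beta_{T_J}\le3\beta_T$. The bounds $\beta_t\ge n/(8\eps_t)$ and $\beta_T=O(\sqrt T\eps_T)$ then imply $T_J\le e^{(j+1)^2}$.

For large $j$, the envelope is below $1/(5\sqrt n)$ after $T$, so the conclusion of Proposition~\ref{prop:over} cannot hold at any $T_{k+1}$. Therefore
\[A_{T_{k+1}}>2A_{T_k}\qquad\text{for all }k<J .\]

\medskip\noindent\textbf{One renewal is short:}
By \eqref{eq:env},
\[\sum_{k<J}\eps_{T_{k+1}}^2(T_{k+1}-T_k)\le\sum_{T\le s<T_J}\eps_s^2\le2\,T_J\eps_{T_J}^2 .\]
Let $[s_j,t_j)$ be the interval $[T_k,T_{k+1})$ with the smallest term in the first sum. These intervals are successive and disjoint as $j$ varies. Moreover, $\beta_{t_j}\ge\beta_{T_J}/3\ge n/(24\eps_{T_J})$. Lemma~\ref{lem:noise}(ii) now gives, for infinitely many $j$,
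\begin{equation}\label{eq:final}
\frac{n^2}{24^2\,\eps_{T_J}^2}\le\beta_{t_j}^2\le C\,\frac{T_J\,\eps_{T_J}^2}{\sqrt n\,\log j}.
\end{equation}
Finally, $T_J\eps_{T_J}^4=\kappa^4\log\log T_J\le2\kappa^4\log(j+1)$. We conclude that $\kappa^4\ge c\,n^{5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efg}(ii)]
Both players make a forced move at depth $1$. The transition then selects one of two branches, which both players observe.
\begin{itemize}
\item In the first branch, all moves are forced until depth $H$, where each player has $n$ actions.
\item In the second branch, each player has two actions at depth $2$, followed by forced moves. The opponent's choice is never revealed.
\end{itemize}
Each player has $1+(H-2+n)+2(H-1)$ pairs, so $K=2n+6H-6\le8n$. The set $W$ and the barrier both split over the two branches.

If the transition always selects the first branch, the algorithm and its gap are those of an arbitrary $n\times n$ game. So $(\eps_t)$ is an envelope on these games.

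Now let the transition always select the second branch, and repeat the loss of a $2\times2$ game at each of the depths $2,\dots,H$. On this branch, the objective in \eqref{eq:alg} is $H-1$ times that of the $2\times2$ game. The iterates are therefore the same, while the gap is multiplied by $H-1$. So $(\eps_t/(H-1))$ is an envelope on the $2\times2$ games, for the same schedule.

Repeat the previous proof, but apply Lemma~\ref{lem:noise}(ii) to this second envelope. The right-hand side of \eqref{eq:final} is divided by $(H-1)^2$, which yields $\kappa^4\ge c\,(H-1)^2n^{5/2}$.
\end{proof}

\section{Proof - Upper bound}

We use the following standard properties of a $\vartheta$-self-concordant barrier; see \citet[Chapter~2]{nn94} and \citet[Sections~4.1--4.2]{nesterov04}. Let $u$ be in the relative interior of $W$, let $w$ be in its affine hull, and put $z=\norm{w-u}_u$.
\begin{itemize}
\item[(S1)] If $z<1$, then $w$ is in the relative interior, the local norms at $u$ and $w$ differ by a factor of at most $1/(1-z)$, and
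\[\norm{\nabla\Psi(w)-\nabla\Psi(u)-\nabla^2\Psi(u)(w-u)}_{\star,u}\le z^2/(1-z).\]
\item[(S2)] For $w$ in the relative interior, $D(w,u)\ge z-\log(1+z)$. If $z<1$, then $D(w,u)\le-z-\log(1-z)$. The same upper bound holds for $D(u,w)$, with $z$ replaced by $\norm{\nabla\Psi(w)-\nabla\Psi(u)}_{\star,u}$.
\item[(S3)] We have $\vartheta\ge1$ and $\norm{\nabla\Psi(u)}_{\star,u}\le\sqrt\vartheta$. If $\norm{g+\tau\nabla\Psi(u)}_{\star,u}\le\tau/16$, then $\max_{w\in W}\scal g{u-w}\le2\vartheta\tau$.
\end{itemize}
Applying (S2) and (S1) with $u$ and $w$ exchanged gives
\begin{equation}\label{eq:local}
D(u,w)\le10^{-3}\quad\Longrightarrow\quad z\le\tfrac1{16}\ \text{ and }\ \tfrac13z^2\le D(u,w)\le\tfrac23z^2 .
\end{equation}

Let $b_t=c_\star r_t^2/\iota_t$, so that $\eta_t^2\sigma^2=\gamma_tb_t$. Since $\tau_t\le16\sigma$, a small $c_\star$ ensures that $\gamma_t\le1/2$, $b_t\le1/4$ and $\eta_t\sigma\le1/12$. We compare the iterates with the deterministic sequence
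\[u^0=w^0,\qquad u^{t+1}=u^t-\eta_t\nabla^2\Psi(u^t)^{-1}p^t,\qquad\text{where }p^t=F(u^t)+\tau_t\nabla\Psi(u^t).\]
In the next two proofs we drop the index $t$, mark the index $t+1$ with a plus sign, and write $d=u^+-u$.

\begin{lemma}\label{lem:ref}
For all $t$, the point $u^t$ is in the relative interior of $W$ and $\norm{p^t}_{\star,u^t}\le\tau_t/16$.
\end{lemma}

\begin{proof}
At $t=0$, we have $\nabla\Psi(u^0)=0$ and $\rho\le\tau_0/16$. Assume the claim at $t$. Then $\norm d_u\le\gamma/16$, so $u^+$ is in the relative interior. Let $M$ be the linear part of $F$. By (S1),
\[p^+=(1-\gamma)p+Md+\tau e-(\tau-\tau^+)\nabla\Psi(u^+),\qquad\norm e_{\star,u}\le2(\gamma/16)^2 .\]
If $\norm v_u<1$, then $u\pm v\in W$ and $2Mv=F(u+v)-F(u-v)$. By homogeneity, $\norm{Md}_{\star,u}\le\rho\norm d_u$. Moreover, $\scal{Md}d=0$ by \eqref{eq:skew}, so $Md$ and $p$ are orthogonal for the dual scalar product at $u$. As $\eta^2\rho^2\le\gamma/4$,
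\[\norm{(1-\gamma)p+Md}_{\star,u}\le\sqrt{(1-\gamma)^2+\gamma/4}\;\frac\tau{16}\le\Big(1-\frac{3\gamma}4\Big)\frac\tau{16}.\]
Passing to the norm at $u^+$ and using (S3),
\[\norm{p^+}_{\star,u^+}\le\frac{1-5\gamma/8}{1-\gamma/16}\,\frac\tau{16}+\frac{\gamma\tau}{64}\le\Big(1-\frac\gamma4\Big)\frac\tau{16}\le\frac{\tau^+}{16}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:track}
Let $D_t=D(u^t,w^t)$. Whenever $D_t\le10^{-3}$,
\[D_{t+1}\le(1-\gamma_t)D_t+\chi_t+C\gamma_tb_t,\qquad\text{where }\E_t[\chi_t]=0\text{ and }\chi_t^2\le C\gamma_tb_tD_t .\]
The constant $C$ does not depend on $c_\star$.
\end{lemma}

\begin{proof}
Let $z=\norm{w-u}_u$ and $g=\nabla\Psi(w^+)-\nabla\Psi(w)=-\eta(\hat F+\tau\nabla\Psi(w))$. Expanding the divergences gives the identity
\begin{align*}
D(u^+,w^+)-D(u,w)&=\scal{\nabla\Psi(u)-\nabla\Psi(w)}d+\scal g{w-u}\\
&\qquad-\scal gd+D(u^+,u)+D(w,w^+).
\end{align*}
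By \eqref{eq:local} and (S1), $\nabla\Psi(w)-\nabla\Psi(u)=\nabla^2\Psi(u)(w-u)+e$ with $\norm e_{\star,u}\le2z^2$. In particular, this difference has dual norm at most $1/8$ at $u$.

Lemma~\ref{lem:ref} gives $\norm d_u\le\gamma/16\le\eta\sigma$ and $\tau\norm{\nabla\Psi(u)}_{\star,u}\le2\sigma$. It follows that $\norm g_{\star,w}\le6\eta\sigma\le1/2$. By (S1) and (S2), the second line of the identity is at most $C\eta^2\sigma^2=C\gamma b$.

Set $\chi=-\eta\scal{\hat F-F(w)}{w-u}$. Using \eqref{eq:skew}, the first line equals
\begin{align*}
\eta\scal p{w-u}-\scal ed+\scal g{w-u}&=\chi-\gamma z^2-\gamma\scal e{w-u}-\scal ed\\
&\le\chi-\gamma z^2\big(1-2z-\tfrac18\big)\le\chi-\gamma D(u,w).
\end{align*}
Finally, $\chi$ is centered and $|\chi|\le C\eta\sigma z$, so \eqref{eq:local} gives the bound on $\chi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Concentration:}
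Let $t^\dagger$ be the first iteration with $D_t>r_t^2/3$. Lemma~\ref{lem:track} applies for $t<t^\dagger$. By \eqref{eq:schedule},
\[b_t/b_{t+1}\le(1-\gamma_t/64)^{-2}(1+\gamma_t/16)\le1+\gamma_t/2 .\]
So for a large enough universal $C_1$, the process $U_t=D_t/(C_1b_t)$ satisfies
\[U_{t+1}\le(1-\gamma_t/2)U_t+\chi'_t+\gamma_t,\qquad\E_t[\chi_t']=0,\qquad\chi_t'^2\le\gamma_tU_t/2 .\]
Using Hoeffding's lemma, and then separating the cases $U_t\ge4$ and $U_t<4$, we get
\[\E_t[e^{U_{t+1}}]\le e^{(1-\gamma_t/4)U_t+\gamma_t}\le e^{U_t}+2e^4\gamma_t .\]
Therefore the process
\[\frac{e^{U_t}}{(8+\Gamma_t)^2}+\frac{2e^4}{8+\Gamma_t},\]
stopped at $t^\dagger$, is a non-negative supermartingale whose initial value is a universal constant. By Ville's inequality, with probability at least $1-\delta$, we have $U_t\le C\iota_t$ for all $t\le t^\dagger$. On this event, $D_t\le CC_1c_\star r_t^2\le r_t^2/3$ for $c_\star$ small enough, so $t^\dagger=\infty$. By \eqref{eq:local}, $\norm{w^t-u^t}_{u^t}\le r_t$ for all $t$.

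\medskip\noindent\textbf{Exploitability:}
Lemma~\ref{lem:ref} and (S3) give $\EG(u^t)\le2\vartheta\tau_t$. By \eqref{eq:skew}, we also have $\EG(w)=\max_{w'}\scal{F(w')}{w-w'}$. Hence
\[\EG(w^t)\le\EG(u^t)+\rho r_t\le3\vartheta\tau_t .\]

\medskip\noindent\textbf{Decay of the regularization:}
We have $\gamma_s/\tau_s^2=b_s/\sigma^2$, which is non-increasing and at most $\tau_0^{-2}$. The recursion for $\tau$ gives
\[\frac{b_s}{32\sigma^2\sqrt\vartheta}\le\tau_{s+1}^{-2}-\tau_s^{-2}\le\frac{b_s}{\sigma^2}.\]
The upper bound yields $\tau_t\ge\tau_0/\sqrt{1+t}$. Since $\tau_t\le\tau_0e^{-\Gamma_t/(64\sqrt\vartheta)}$, we get $\Gamma_t\le32\sqrt\vartheta\log(1+t)$, and thus $\iota_t\le CL_t$. The lower bound then yields
\[\tau_t^2r_t^2\le C\sigma^2\sqrt\vartheta\,L_t/t .\]
If $r_t=\vartheta\tau_t/\rho$, this bounds $\vartheta\tau_t$ by the first term of the theorem. If $r_t=1/20$, it bounds $\vartheta\tau_t$ by the second term.
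\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper} and Theorem~\ref{thm:efg}(i)]
For $\Psi(w)=\sum_i\psi(w_i)$, we have $\norm g_{\star,w}^2\le\sum_ig_i^2/\psi''(w_i)$. The log-barrier has $\vartheta=K$. In matrix games we may take $\rho=\sigma=\sqrt2$, and the second term of Theorem~\ref{thm:upper} can be dropped because $\EG\le1$.

Now let $\psi(x)=-\log x+\alpha x\log x$, with $\alpha=K/\log^2K\ge1$. Then $\psi''(x)=x^{-2}+\alpha/x$ and $|\psi'''(x)|\le2\psi''(x)/x\le2\psi''(x)^{3/2}$, so $\Psi$ is self-concordant. Constant vectors vanish on the directions of $W$, and so
\[\norm{\nabla\Psi(w)}_{\star,w}^2\le2K+2\alpha\sum_iw_i\log^2w_i\le20K.\]
The last step separates the coordinates above and below $K^{-2}$. Since $\psi''(x)\ge\max\{x^{-2},\alpha/x\}$, we may take $\vartheta=20K$, $\sigma=\sqrt2$ and $\rho=\sqrt{2/\alpha}$. This gives the second item of the corollary.

The proof of Theorem~\ref{thm:upper} uses only Assumption~\ref{ass:barrier}, the unbiasedness of $\hat F^t$, and the fact that $F$ is affine and satisfies \eqref{eq:skew}. It therefore applies to extensive-form games. There, at most $2H$ of the numbers $w_i^t\hat F_i^t\in[0,1]$ are non-zero. Likewise, $w_iF_i(w')$ is the expected loss collected at the pair $i$ when its owner follows $w$ and the opponent follows $w'$. These numbers lie in $[0,1]$ and sum to at most $2H$. Hence $\rho=\sigma=\sqrt{2H}$ is valid, and the first term of Theorem~\ref{thm:upper} dominates when $t\ge K^{5/2}L_t$.
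\end{proof}

\end{document}
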